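# The Promises of Intermediate Doses: Identifying the Joint Distribution of Continuous Potential Outcomes from a Few Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Harm rates and distributions of individual treatment effects depend on the joint distribution of potential outcomes. Wu and Mao (2025) identified this distribution from multiple trials under a transportability assumption. Their rank condition needs as many trials as there are outcome values, and they left multivalued and continuous treatments open. We show that intermediate doses can replace all but a few trials, provided transportability holds from every dose onward. For a continuous dose and a continuous outcome, three trials satisfying a local rank condition identify the law of the whole potential outcome process if its paths are continuous. Two trials do not. No Markov property or parametric form is assumed. Our main theorem concerns $m$ trials with $K+1$ doses and no restriction on paths. For regular marginal distributions, a smooth functional of the control and full-dose outcomes is either identified by two arms, or has an identified interval whose length is of exact order $K^{1-\lfloor m/2\rfloor}$. We also estimate the distribution function of the individual effect at the root-$n$ rate, and identify principal causal effects with a continuous surrogate from six trials.

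**Keywords:** Causal Inference, Continuous Treatment, Data Fusion, Partial Identification, Principal Stratification

## 1. Introduction

A randomized trial reveals the distribution of each potential outcome, but not how potential outcomes are paired within individuals. The pairing determines the fraction of patients harmed, the distribution of individual effects, and the principal strata of Frangakis and Rubin (2002). For continuous outcomes, the usual options are to assume a dependence structure such as rank preservation, or to report bounds (Heckman et al., 1997; Fan and Park, 2010).

Multiple trials offer another route (Jiang et al., 2016). Wu and Mao (2025) assume that the treated outcome is independent of the trial given the untreated outcome. With a rank condition, this identifies the joint distribution of a $k$-category outcome from $m\ge k$ trials. Shahn and Madigan (2025) show that covariate strata can serve as the trials.

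Two obstacles remain. First, no finite number of trials meets the rank condition when the outcome is continuous. Second, Wu and Mao show in their supplement that a direct extension of their assumptions to three treatment levels is contradictory. They also note that their argument does not reach continuous treatments.

In this article, we resolve the second problem and use the solution to overcome the first. We make three contributions.

First, we give a compatible transportability assumption for any ordered set of doses. With a continuum of doses and continuous individual responses, three trials identify the entire potential outcome process (Theorem 1). Two do not (Proposition 2).

Second, we determine the exact trade-off between trials and doses when responses may be discontinuous (Theorem 2). With $m$ trials and $K+1$ doses, the identified interval has length of order $K^{1-\lfloor m/2\rfloor}$. The upper and lower bounds match for every regular data distribution and every smooth functional outside an explicit degenerate class. Four trials are thus the threshold at which adding doses drives the length to zero.

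Third, we show that this identification is stable. A minimum-distance estimator recovers the distribution function of the individual effect at the parametric rate (Theorem 3).

Our proofs draw on several earlier ideas. The link between a common transition law and likelihood-ratio martingales goes back to Blackwell (1953), and it makes our identified set a set of martingale transports (Beiglböck et al., 2013). Theorem 1 combines the idea of Lévy's characterization of Brownian motion with the formula of Dupire (1994). Proposition 2 is related to fake Brownian motions (Albin, 2008; Beiglböck et al., 2021). Wesołowski (1990) used higher-order martingales in place of path continuity. Our upper bound uses Lindeberg's replacement argument and Chebyshev systems (Karlin and Studden, 1966).

A neighboring literature recovers stochastic differential equations from population snapshots (Guan et al., 2024; Yu and Li, 2026). Yu and Li use a pointwise rank condition much like our Condition 3. That work assumes a diffusion model, whereas we derive one. Yao et al. (2025) give a rate for one selected interpolation between snapshots. Theorem 2 concerns all compatible joint distributions.

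Section 2 gives the setup and Section 3 the identification results. Section 4 treats estimation, Section 5 treats principal effects, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2. Setup

Let $G\in\{1,\dots,m\}$ denote the trial and $A\in\mathcal A\subseteq[0,1]$ the dose. Dose $0$ is the control and dose $1$ is the full treatment. The set $\mathcal A$ contains both, and is either finite or all of $[0,1]$. The potential outcomes are $(Y^a)_{a\in\mathcal A}$, and we observe $(G,A,Y)$ with $Y=Y^A$. Our target is $P_g$, the law of $(Y^a)_{a\in\mathcal A}$ given $G=g$. We write $E_g$ for its expectation.

Unless stated otherwise, the outcome is real and $F_g(a,y)=P_g(Y^a\le y)$ is smooth on $[0,1]\times\mathbb R$, with density $p_g=F_g'>0$. A prime always denotes differentiation in the outcome. Positive outcomes are covered by taking logarithms. Define the likelihood ratios
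$$L_g=p_g/p_1,\qquad L=(L_1,\dots,L_m)^\top .$$
We write $C_b^\infty$ for the smooth functions that are bounded together with each of their partial derivatives.

## 3. Nonparametric Identification

### 3.1 Basic Assumptions

**Assumption 1 (Randomization).** In each trial, $A$ is independent of $(Y^a)_{a\in\mathcal A}$ and has support $\mathcal A$.

Assumption 1 identifies $F_g(a,\cdot)$ for $a\in\mathcal A$, and nothing more about $P_g$.

**Assumption 2 (Sequential transportability).** For every $a\in\mathcal A$, $(Y^b)_{b\ge a}\perp\!\!\!\perp G\mid Y^a$.

For two arms, this is the assumption of Wu and Mao. In general, it lets any dose play the role of the control: given the state reached at dose $a$, the response to further treatment has the same law in all trials. It is most natural when treatment accumulates, as with duration of therapy. It does not impose a Markov property, since $Y^b$ may still depend on outcomes at doses below $a$ given $Y^a$.

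**Lemma 1.** Under Assumption 2, $dP_g=L_g(0,Y^0)\,dP_1$, and
$$E_1\{L(a,Y^a)\mid (Y^c)_{c\ge b}\}=L(b,Y^b)\qquad\text{for }a<b\text{ in }\mathcal A. \tag{1}$$
Conversely, every law with margins $p_1$ that satisfies (1) is the first-trial law of a model that has margins $p_1,\dots,p_m$ and satisfies Assumption 2.

The lemma holds on any outcome space with positive densities. It reduces the problem to finding $P_1$, and it already settles multivalued treatments with categorical outcomes.

**Proposition 1 (Categorical outcome).** Let $\mathcal A$ be finite and let the outcome have $k$ categories, each with positive probability in every arm. Suppose that the $m\times k$ matrix $(p_g(a,y))$ has rank $k$ for every $a<1$. Under Assumptions 1–2, every $P_g$ is identifiable.

These hypotheses are compatible. They hold when a Markov chain with positive invertible transition matrices is started from $k$ linearly independent positive control distributions.

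### 3.2 Identifiability with a Continuum of Doses

For a continuous outcome, we replace the global rank condition by a local one. Let $W_j(a,y)$ be the Wronskian in $y$ of $L_1,\dots,L_j$, with $W_0=W_1=1$. It is nonzero exactly when the matrix $(p_g,p_g',\dots,p_g^{(j-1)})_{g\le j}$ has full rank.

**Condition 1 (Local rank).** $m\ge3$, $W_2\ne0$ everywhere, and $W_3\neq0$ almost everywhere.

Since $W_2=L_2'$, the first two trials must have a monotone likelihood ratio. The third likelihood ratio must be a nonlinear function of it.

**Theorem 1 (Three trials).** Let $\mathcal A=[0,1]$ and suppose that $a\mapsto Y^a$ is continuous almost surely. Under Assumptions 1–2 and Condition 1, there are unique smooth functions $w$ and $v\ge0$ such that
$$\partial_aF_g(a,y)=w(a,y)\,p_g(a,y)+v(a,y)\,p_g'(a,y),\qquad g=1,\dots,m. \tag{2}$$
Put $\beta=w+v'+2vp_1'/p_1$. Under $P_1$, the process $X_t=Y^{1-t}$ has the law of the unique solution of
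$$dX_t=\beta(1-t,X_t)\,dt+\sqrt{2v(1-t,X_t)}\,dB_t,\qquad X_0\sim p_1(1,\cdot), \tag{3}$$
where $B$ is a Brownian motion. Hence every $P_g$ is identifiable.

Equation (2) is the continuous counterpart of the regression of Wu and Mao. At each dose and outcome value, it has two coefficients and $m-2$ overidentifying restrictions.

The coefficient $v$ measures how quickly treatment reorders individuals. Ranks are preserved if and only if $v\equiv0$, so rank preservation becomes testable. This also shows what Assumption 2 excludes. Continuous curves of bounded variation have no quadratic variation, so under the hypotheses of Theorem 1 they must preserve ranks.

**Example 1 (Normal margins).** Suppose that $Y^a$ in trial $g$ is normal with standard deviation $s(a)$ and mean $\nu(a)+\theta_g s(a)\delta(a)$. Here the $\theta_g$ are distinct, $\theta_1=0$, $\delta>0$ and $\partial_a\delta<0$.

On the standardized scale, (2) gives $v=-\partial_a\log\delta$, $w=vy$ and $\beta=-vy$. The potential outcomes are therefore jointly normal, with
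$$\operatorname{Corr}(Y^0,Y^1\mid G=g)=\delta(1)/\delta(0).$$
The cross-world correlation is the factor by which treatment shrinks standardized differences between trials. With unit variances, an average effect of $0.5$ and a factor of $0.8$, the harm rate $P_g(Y^1<Y^0)$ is $0.21$. The two margins of that trial alone give the interval $[0,0.80]$.

### 3.3 The Exact Trade-off between Trials and Doses

We now drop path continuity and use only the doses $\mathcal A_K=\{0,1/K,\dots,1\}$. Let $\mathcal Q_K$ be the set of all laws of $(Y^a)_{a\in\mathcal A_K}$ that have margins $p_1$ and satisfy (1). By Lemma 1, this convex set is the sharp identified set for $P_1$. The identified interval for $E_1\Phi(Y^0,Y^1)$ has length
$$\Delta_K(\Phi)=\sup_{Q\in\mathcal Q_K}E_Q\Phi(Y^0,Y^1)-\inf_{Q\in\mathcal Q_K}E_Q\Phi(Y^0,Y^1).$$

**Condition 2 (Regular margins).**

1. $W_2,\dots,W_m$ never vanish, and $\rho_j=(\log|W_j/W_{j-1}|)'$ belongs to $C_b^\infty$ for $j\le m$.
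2. Equation (2) holds with $v>0$, and $v,\ 1/v,\ w',\ \beta'\in C_b^\infty$.
3. $Y^1$ is sub-Gaussian in the first trial.

Condition 2 involves only single-world distributions, and it adds no constraint to $\mathcal Q_K$. By Theorem 1, equation (2) is automatic when $m\ge3$ and the true responses are continuous and transportable.

Example 1 satisfies Condition 2. So does the infinite-dimensional family in which $p_1(a,\cdot)$ is any fixed compactly supported law convolved with $N(0,2-a)$, and $p_g\propto e^{\theta_gy}p_1$ with distinct $\theta_g$.

Call $\Phi$ *degenerate* if $\Phi(y_0,y_1)=f(y_0)+b(y_1)^\top L(0,y_0)$ for some functions $f$ and $b$.

**Theorem 2 (Exact rate).** Let $m\ge2$, let Condition 2 hold, and let $\Phi\in C_b^\infty(\mathbb R^2)$. If $\Phi$ is degenerate, then $\Delta_K(\Phi)=0$ for every $K$. Otherwise there are constants $0<c\le C<\infty$ such that
$$c\,K^{1-\lfloor m/2\rfloor}\ \le\ \Delta_K(\Phi)\ \le\ C\,K^{1-\lfloor m/2\rfloor}\qquad\text{for all }K\ge1 .$$

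Taking $K=1$ shows that no finite number of two-arm trials identifies a nondegenerate functional. With two or three trials, the length stays bounded away from zero however many doses are added. It is of order $K^{-1}$ with four or five trials, and $K^{-2}$ with six or seven.

The role of parity can be explained as follows. Equation (1) fixes $m-1$ generalized conditional moments of each step between adjacent doses, and leaves a Taylor remainder of order $m$. For even $m$, this remainder is dominated by a nonnegative quantity whose mean is determined by the observed margins. The data then certify that steps are small in every compatible model. For odd $m$, upward jumps in one latent group can cancel downward jumps in another, leaving every margin unchanged.

**Corollary 1 (Four trials).** Let Assumptions 1–2 and Condition 2 hold with $m\ge4$, and put $r=\lfloor m/2\rfloor$.

(a) If $\mathcal A=[0,1]$, the law of $(Y^0,Y^1)$ is identifiable in every trial, with no assumption on paths. In the first trial it is given by (3).

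(b) If $\mathcal A=\mathcal A_K$, the identified interval for $P_1(Y^1<Y^0)$ has length $O(K^{-(r-1)/(2r+1)})$.

Finally, the third trial in Theorem 1 is necessary.

**Proposition 2 (Two trials).** Let $m=2$ and $\mathcal A=[0,1]$, and let Condition 2 hold. For every nondegenerate $\Phi\in C_b^\infty(\mathbb R^2)$, two models with continuous paths satisfy Assumption 2, have the given margins, and disagree on $E_1\Phi(Y^0,Y^1)$.

## 4. Estimation

Although (2) involves derivatives of densities, the distribution of individual effects can be estimated at the parametric rate. Under Condition 2, the diffusion (3), read in the direction of increasing dose, solves
$$dY^a=\mu(a,Y^a)\,da+\sqrt{2v(a,Y^a)}\,dB_a,\qquad \mu=v'-w. \tag{4}$$
The same equation holds in every trial. The third and fourth trials are needed to establish this structure, but two trials suffice to fit it.

In each of trials 1 and 2, take independent samples of $n$ controls, $n$ units at full dose, and $n$ units with uniformly distributed doses. Define
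$$V_g(a,y)=F_g(a,y)-1(y\ge0),\qquad H_g(a,y)=\int_0^aV_g(b,y)\,db .$$
The first two samples give empirical versions of $V_g(0,\cdot)$ and $V_g(1,\cdot)$. In the third, $\hat H_g(a,y)$ is the average of $1(A\le a)\{1(Y\le y)-1(y\ge0)\}$.

Let $\mathcal B$ be a set of coefficient pairs $(\tilde\mu,\tilde v)$ with $\tilde v>0$ that contains the true pair. We require that $\tilde v$, $1/\tilde v$, $\tilde\mu'$, $\tilde\mu(\cdot,0)$ and each of their derivatives be bounded uniformly over $\mathcal B$.

A *candidate* consists of a pair in $\mathcal B$ and two sub-Gaussian control distributions. Through (4), it gives margins $\tilde F$ and a first-trial law $\tilde P$. Its distance from the data is
$$D(\tilde F,\hat F)=\sum_{g=1}^2\int e^{|y|^{3/2}}\Big\{\sum_{a\in\{0,1\}}|\tilde V_g-\hat V_g|(a,y)+|\tilde H_g-\hat H_g|(1,y)+\int_0^1|\tilde H_g-\hat H_g|(a,y)\,da\Big\}dy .$$
Let $\hat P$ come from a measurably chosen candidate that minimizes $D$ to within $n^{-1/2}$.

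**Theorem 3 (Root-$n$ estimation).** Assume Condition 2 and the hypotheses of Theorem 1 or Corollary 1(a). There is a constant $C$ such that every candidate satisfies
$$\sup_\tau|\tilde P(Y^1-Y^0\le\tau)-P_1(Y^1-Y^0\le\tau)|\le C\,D(\tilde F,F). \tag{5}$$
Consequently,
$$E\sup_\tau|\hat P(Y^1-Y^0\le\tau)-P_1(Y^1-Y^0\le\tau)|=O(n^{-1/2}).$$

Taking $\tau=0$ gives a root-$n$ estimator of the harm rate.

## 5. Extension to Principal Causal Effects

Now let the outcome take values in $\mathbb R^d$, with smooth positive densities $p_g(a,y)$.

**Condition 3.** The $m\times\binom{d+2}2$ matrix $(\partial_y^\alpha p_g)_{g\le m,\,|\alpha|\le2}$ has full column rank at every $(a,y)$.

**Theorem 4 (Vector outcome).** Let $\mathcal A=[0,1]$ and suppose that paths are continuous. Under Assumptions 1–2 and Condition 3, every $P_g$ is identifiable.

Apply the theorem to a pair $(S,Y)$, where $S$ is a continuous surrogate. Six trials can then identify the principal causal effects
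$$E(Y^1-Y^0\mid S^0,S^1,G=g),$$
as well as effects conditional on the whole trajectory $(S^a)$. For normal margins with a common covariance, Condition 3 says that the six mean vectors do not lie on a conic.

For comparison, Antonelli et al. (2023) identify such effects in a single study. They use a Gaussian process model for $(S^a)$, together with either principal ignorability or a parametric outcome model. Here sequential transportability replaces those assumptions.

## 6. Conclusion

Under sequential transportability, intermediate doses allow a few trials to determine the joint distribution of continuous potential outcomes. Three trials are needed when responses are assumed continuous. Four drive the identified set to a point without that assumption, and each further pair gains one power of the number of doses.

Assumption 2 remains a cross-world restriction, and it is stronger than its two-arm version. The concerns of Shahn and Madigan (2025) about exact validity therefore apply to it. We have not shown that the exponent in Corollary 1(b) is optimal, and Theorem 3 gives a rate but no limiting distribution. Sensitivity analysis and confidence intervals are natural next steps.

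---

# Supplementary Material

## S1. Technical Proofs

In Sections S1.2–S1.5 and S1.7, all functions are indexed by $t=1-a$, and $X_t=Y^{1-t}$. Equation (1) then says that $L(t,X_t)$ is a martingale in the natural filtration of $X$.

Put $\mathcal L=\beta\partial+v\partial^2$, and let a star on an operator denote its formal adjoint. If (2) holds for trials $1$ and $g$, then $\partial_tp=-(wp+vp')'$ for $p=p_1$ and for $p=p_1L_g$. Expanding these two equations gives
$$\partial_tp_1=\mathcal L^*p_1,\qquad(\partial_t+\mathcal L)L_g=0. \tag{S1}$$

We use three standard facts about a scalar diffusion $Z$ with generator $b\partial+v\partial^2$, where $v>0$ and $v,1/v,b',b(\cdot,0)\in C_b^\infty$. They hold uniformly over coefficients with common bounds.

- **(D1)** If $f$ is smooth with derivatives of polynomial growth, then so is $E\{f(Z_t)\mid Z_s=x\}$, jointly in $(s,x)$ and any parameters of $f$. It solves the backward equation. Its first $j$ derivatives in $x$ are bounded by $C_j\|f\|_{C^j}$. These facts follow by differentiating the stochastic flow (Kunita, 1990, Chapter 4).
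- **(D2)** For $t-s$ bounded away from zero, $P(Z_t\le y\mid Z_s=x)$ is smooth in $(s,x,y)$. Each derivative is bounded by a polynomial in $|x|$, uniformly in $y$. This follows from Malliavin integration by parts (Nualart, 2006, Chapter 2).
- **(D3)** On a bounded interval, the transition density satisfies $k_{s,t}(x,y)\ge c(t-s)^{-1/2}e^{-C(y-x)^2/(t-s)}$ (Menozzi et al., 2021).

By Gronwall's inequality, $\sup_t|Z_t|$ is sub-Gaussian whenever $Z_0$ is.

### S1.1 Proofs of Lemma 1 and Proposition 1

Let $\mathcal H_a=\sigma(Y^b:b\ge a)$. Assumption 2 says that the conditional law of $G$ given $\mathcal H_a$ depends only on $Y^a$. By Bayes' rule, this is equivalent to $P_g$ having density $L_g(a,Y^a)$ with respect to $P_1$ on $\mathcal H_a$. Taking $a=0$ gives the first claim. Restricting this density from $\mathcal H_a$ to $\mathcal H_b$ gives (1).

Conversely, let $Q$ have margins $p_1$ and satisfy (1). Then $P_g=L_g(0,Y^0)Q$ has density $L_g(a,Y^a)$ on each $\mathcal H_a$. It therefore has margins $p_g$, and Assumption 2 holds.

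For Proposition 1, take adjacent doses $a<b$. Equation (1) reads
$$\sum_yL(a,y)\,P_1(Y^a=y\mid\mathcal H_b)=L(b,Y^b).$$
The vectors $L(a,y)$ are linearly independent, so this determines the conditional law of $Y^a$. Starting from the law of $Y^1$ and moving down the doses determines $P_1$, and hence every $P_g$. ∎

### S1.2 Proof of Theorem 1

Write $\ell=L_2$. After changing the sign of the outcome if necessary, $\ell'>0$. The first two equations in (2) have determinant $p_1^2\ell'$, so they define smooth functions $w$ and $v$, with
$$\partial_aF_2-\ell\,\partial_aF_1=vp_1\ell'.$$
Under $P_1$, the process $M_t=\ell(t,X_t)$ is a continuous, uniformly integrable martingale. Since $X_t$ is a smooth function of $(t,M_t)$, it is a semimartingale.

**Step 1: the mean quadratic variation.** For a level $l=\ell(t,z)$,
$$E_1(M_t-l)^+=1-F_2(t,z)-l\{1-F_1(t,z)\}.$$
The partial derivative of the right side in $z$ vanishes. Its derivative in $t$ at fixed $l$ is therefore $vp_1\ell'$.

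By Tanaka's formula, localization and uniform integrability, the expected local time of $M$ at $l$ grows at rate $2vp_1\ell'$. In particular, $v\ge0$. The occupation formula (Revuz and Yor, 1999, Chapter VI) and the substitution $dl=\ell'dz$ give
$$E_1\int_0^1f(t,X_t)\,d\langle M\rangle_t=\iint 2fv(\ell')^2p_1\,dz\,dt \tag{S2}$$
for every Borel $f\ge0$.

**Step 2: the quadratic variation along each path.** Write $L_3(t,x)=\varphi(t,\ell(t,x))$. Then $\partial_l^2\varphi=W_3/W_2^3$. Since $\varphi(t,M_t)$ is a martingale, Itô's formula gives
$$\partial_t\varphi\,dt+\tfrac12\partial_l^2\varphi\,d\langle M\rangle_t=0 .$$
By (S2), $d\langle M\rangle$ puts no mass on times at which $W_3(t,X_t)=0$. Hence $d\langle M\rangle_t=\varsigma(t,X_t)\,dt$ for a deterministic Borel function $\varsigma$. Applying (S2) again gives $\varsigma=2v(\ell')^2$ almost everywhere. Because each $X_t$ has a density, $d\langle X\rangle_t=2v\,dt$.

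**Step 3: uniqueness.** Itô's formula for $M$ shows that $X$ has drift $-(\partial_t\ell+v\ell'')/\ell'$. This equals $\beta$ by (S1), so $X$ is a weak solution of (3).

The square root of a smooth nonnegative function is locally Lipschitz (Stroock and Varadhan, 1979, Theorem 5.2.3). Thus (3) has pathwise uniqueness, and therefore uniqueness in law. This identifies $P_1$, and Lemma 1 identifies every $P_g$.

**Step 4: the remaining equations.** Take $f$ with $f'\in C_c^\infty$. By the product rule,
$$L_g(t,X_t)f(X_t)-\int_0^t(L_g\mathcal Lf+2vL_g'f')(s,X_s)\,ds$$
is a local martingale. It is a martingale, because $f$ and the integrand are bounded and $L_g(t,X_t)$ is a uniformly integrable martingale. Taking expectations and integrating by parts gives
$$\int f'\,\partial_aF_g=\int f'\{\beta p_g-(vp_g)'+2vp_1L_g'\}=\int f'(wp_g+vp_g').$$
This proves (2) for every $g$. ∎

### S1.3 Two Consequences of Condition 2

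**The reference diffusion.** Let $P^\circ$ be the law of the solution of (3), with expectation $E^\circ$ and transition density $k_{s,t}$.

Let $u$ solve the backward equation up to some time, with terminal value in $C_c^\infty$. By (S1), $\int up_1\,dx$ is constant in $t$. Cutoffs justify the integration by parts, since $u,u',v$ are bounded and $\beta$ grows at most linearly. It follows that $P^\circ$ has margins $p_1$.

By (S1), each $L_g(t,X_t)$ is a positive local martingale. It has constant mean one, so it is a martingale. Thus the restriction of $P^\circ$ to the grid belongs to $\mathcal Q_K$ for every $K$.

**A Taylor formula.** Fix $t$ and $2\le j\le m$. Let $\mathcal D_j$ be the monic differential operator of order $j$ whose kernel is spanned by $L_1,\dots,L_j$. Since $\mathcal D_{j-1}L_j=W_j/W_{j-1}$, we have Pólya's factorization
$$\mathcal D_j=(\partial-\rho_j)\cdots(\partial-\rho_1).$$
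In particular, $\mathcal D_j$ has bounded coefficients.

Let $\Gamma(\cdot,z)$ be the element of the kernel whose derivatives at $z$ of orders $0,\dots,j-1$ are $0,\dots,0,1$. Solving the first-order equations in turn expresses $\Gamma$ as a $(j-1)$-fold iterated integral of exponentials of integrals of the $\rho_i$. Hence
$$\Gamma(y,z)=(y-z)^{j-1}\bar\Gamma(y,z),\qquad \bar\Gamma\text{ smooth},\qquad0<\bar\Gamma(y,z)\le e^{C|y-z|}. \tag{S3}$$

Let $T_xf$ be the element of the kernel that agrees with $f$ at $x$ up to order $j-1$. Variation of constants gives
$$f(y)-T_xf(y)=\int_x^y\Gamma(y,z)\,\mathcal D_jf(z)\,dz. \tag{S4}$$

### S1.4 Proof of Theorem 2

If $\Phi$ is degenerate, we may take $f=\Phi(\cdot,0)$, which is bounded. By (1),
$$E_Q\Phi=E_Qf(Y^0)+E_Q\{b(Y^1)^\top L(1,Y^1)\},$$
and this depends only on the margins.

For the rest of the proof, put $r=\lfloor m/2\rfloor$, $h=1/K$ and $t_i=ih$. A subscript $i$ denotes evaluation at $t_i$, and $k_i=k_{t_i,t_{i+1}}$. Define
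$$u(t,x;x_0)=\int\Phi(y,x_0)\,k_{t,1}(x,y)\,dy,\qquad u(1,x;x_0)=\Phi(x,x_0).$$
Every $Q\in\mathcal Q_K$ gives $X_0$ the same law, so
$$E_Q\Phi-E^\circ\Phi=\sum_{i<K}E_Q\{u_{i+1}(X_{i+1};X_0)-u_i(X_i;X_0)\}. \tag{S5}$$

#### Upper bound

Use (S3)–(S4) with $j=2r$ at time $t_{i+1}$, and set
$$\kappa(x,y)=\int_x^y\Gamma(y,z)\,dz=\int\Gamma(y,z)\{1(x\le z)-1(y\le z)\}\,dz .$$
The last integrand is nonnegative because $j$ is even. Write $\Gamma(y,z)=c(z)^\top L_{i+1}(y)$. Tonelli's theorem and the martingale property give
$$E_Q\,\kappa(X_i,X_{i+1})=\int\sum_gc_g(z)\{F_g(t_i,z)-F_g(t_{i+1},z)\}\,dz .$$
The right side does not depend on $Q$, so we may evaluate the left side under $P^\circ$.

By (S3), $\kappa(x,y)\le|y-x|^{2r}e^{C|y-x|}$. Under $P^\circ$, $\sup_t|X_t|$ is sub-Gaussian and $E^\circ|X_{i+1}-X_i|^{4r}\le Ch^{2r}$. The Cauchy–Schwarz inequality yields
$$E_Q\,\kappa(X_i,X_{i+1})\le Ch^r\qquad\text{for every }Q\in\mathcal Q_K. \tag{S6}$$

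Write $T_xu_{i+1}(\cdot;x_0)=b(x,x_0)^\top L_{i+1}$. By (D1), $|\mathcal D_{2r}u|\le N:=C\|\Phi\|_{C^{2r}}$. Then (S4) gives
$$|u_{i+1}(y;x_0)-b(x,x_0)^\top L_{i+1}(y)|\le N\kappa(x,y). \tag{S7}$$
Evaluating (S7) at $(X_i,X_{i+1},X_0)$ and using the martingale property under $Q$, we get
$$|E_Q\{u_{i+1}(X_{i+1};X_0)-b(X_i,X_0)^\top L_i(X_i)\}|\le CNh^r .$$
Integrating (S7) against $k_i(x,\cdot)$ instead gives, for almost every $x$ and all $x_0$,
$$|u_i(x;x_0)-b(x,x_0)^\top L_i(x)|\le N\int\kappa(x,y)k_i(x,y)\,dy .$$
The right side depends only on $x$. Its mean under $Q$ therefore equals its mean under $P^\circ$, which is at most $CNh^r$ by (S6).

Each term of (S5) is thus at most $2CNh^r$ in absolute value. Summing,
$$|E_Q\Phi-E^\circ\Phi|\le C\|\Phi\|_{C^{2r}}K^{1-r}. \tag{S8}$$

#### Lower bound

Now use (S3)–(S4) with $j=m$, and write $\mathcal D=\mathcal D_m$.

**Step 1: two latent groups.** Since $\Phi$ is nondegenerate, $\mathcal D\Phi(\cdot,x_0)$ at time $1$ depends on $x_0$. By continuity, there are disjoint open intervals $U_\pm$, a bounded open interval $I$, a time $t_*\in(0,1)$ and numbers $\lambda_+>\lambda_-$ such that
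$$\pm\,\mathcal Du(t,z;x_0)\ge\pm\lambda_\pm\qquad\text{on }[t_*,1]\times I\times U_\pm. \tag{S9}$$
Let $s_t^\pm$ be the density of the measure $P^\circ(X_0\in U_\pm,\ X_t\in\cdot)$. By (D3), $s_t^\pm\ge c_0>0$ on $[t_*,1]\times I$.

**Step 2: opposite perturbations.** We claim that, after shrinking $I$, there are for each $t\in[t_*,1]$ operators
$$\mathcal J_\pm f(x)=\int J_\pm(x,y)f(y)\,dy+\sum_{l=0}^{2r}e_l^\pm(x)f^{(l)}(x) \tag{S10}$$
and nonnegative kernels $\nu_\pm$ on $I$ such that
$$\mathcal J_\pm f(x)=\pm\int\mathcal Df(z)\,\nu_\pm(x,dz),\qquad\int\nu_\pm(x,dz)\,dx=\phi(z)\,dz. \tag{S11}$$
Here $J_\pm\ge0$ is bounded, $e^\pm_l$ and $\phi\ge0$ are smooth, and $\int\phi\ge c_1>0$. All supports lie in a fixed compact subinterval of $I$, and all bounds are uniform in $t$.

If $m=2r$, take a bump function $\phi$ and put $\mathcal J_\pm=\pm\phi\mathcal D$.

If $m=2r+1$, then $\Gamma\ge0$. By (S3), we can shrink $I$ so that $\partial_z\Gamma(y,z)$ has the sign of $z-y$ on $I^2$. Let $\pi$ be a smooth probability density with compact support in $\{(\alpha,\gamma)\in I^2:\alpha<\gamma\}$. Define
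$$\mathcal J_+f(x)=\iint_{\alpha<x<\gamma}\partial_x\Gamma(\alpha,x)\,(f-T_xf)(\gamma)\,\pi(\alpha,\gamma)\,d\alpha\,d\gamma,$$
$$\mathcal J_-f(x)=\iint_{\alpha<x<\gamma}\{-\partial_x\Gamma(\gamma,x)\}\,(f-T_xf)(\alpha)\,\pi(\alpha,\gamma)\,d\alpha\,d\gamma .$$
These describe compensated upward and downward jumps. Both jump intensities are nonnegative, and $T_xf$ involves only $m-1=2r$ derivatives of $f$ at $x$. So (S10) holds. The coefficients $e_l^\pm$ are seen to be smooth by integrating in the variables $x-\alpha$ and $\gamma-x$.

The first identity in (S11) follows from (S4). For the second, note that
$$\int_\alpha^z\partial_x\Gamma(\alpha,x)\,dx=\Gamma(\alpha,z),\qquad-\int_z^\gamma\partial_x\Gamma(\gamma,x)\,dx=\Gamma(\gamma,z).$$
Both signs therefore give the same smooth function
$$\phi(z)=\iint_{\alpha<z<\gamma}\Gamma(\alpha,z)\,\Gamma(\gamma,z)\,\pi(\alpha,\gamma)\,d\alpha\,d\gamma .$$
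This proves the claim.

**Step 3: perturbations of a transition density.** Let $\omega$ be a smooth probability density supported in $[-1,1]$, and put $\omega_h(x)=h^{-1/2}\omega(x/\sqrt h)$. Using the operators at time $t_{i+1}$, define $\eta_i^\pm$ by
$$\int\eta_i^\pm(x,y)f(y)\,dy=(\omega_h*\mathcal J_\pm f)(x).$$
Explicitly,
$$\eta_i^\pm(x,y)=\{\omega_h*J_\pm(\cdot,y)\}(x)+\sum_{l=0}^{2r}(-\partial_y)^l\{\omega_h(x-y)e_l^\pm(y)\}.$$
For $K$ at least some $K_0$, this function is supported in $I^2$. By (S10)–(S11),
$$\int\eta_i^\pm L_{i+1}\,dy=0,\qquad\int\eta_i^\pm\,dx=\pm(\mathcal D^*\phi)_{i+1},\qquad h^r\eta_i^\pm\ge-Ch^{-1/2}\,1(|x-y|\le\sqrt h). \tag{S12}$$

**Step 4: a compatible law.** Call step $i<K$ *active* if $t_i\ge t_*$. Put $\xi_0=0$ and
$$\xi_{i+1}(y)=\int\xi_i(x)k_i(x,y)\,dx+h^r(\mathcal D^*\phi)_{i+1}(y)\,1(i\text{ active}).$$
The added term is at most $Ch^rs_{i+1}^\pm$ in absolute value, and $k_i$ maps $s_i^\pm$ to $s_{i+1}^\pm$. By induction, $|\xi_i|\le Cih^rs_i^\pm\le Cs_i^\pm$. For a small $\varepsilon>0$ that does not depend on $K$, we therefore have
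$$q_i^\pm:=s_i^\pm\pm\varepsilon\xi_i\ge s_i^\pm/2 .$$

Define $Q$ as follows. Draw $X_0$ from its given margin. At an active step with $X_0\in U_\pm$ and $X_i=x$, use the transition density
$$k_i(x,y)+\varepsilon h^r\eta_i^\pm(x,y)/q_i^\pm(x).$$
In all other cases, use $k_i$.

By (D3) and the third relation in (S12), this density is nonnegative for small $\varepsilon$, again independently of $K$. The first relation shows that it integrates to one, since $L_1=1$. The same relation shows that $L_i(X_i)$ remains a martingale.

By the second relation and induction, $Q(X_0\in U_\pm,\ X_i\in\cdot)$ has density $q_i^\pm$. Since $q_i^++q_i^-=s_i^++s_i^-$, every margin is unchanged. Hence $Q\in\mathcal Q_K$.

**Step 5: separation.** Only active steps contribute to (S5). The contribution of such a step on $\{X_0\in U_\pm\}$ is
$$\varepsilon h^rE_Q\left[1(X_0\in U_\pm)\frac{\{\omega_h*\mathcal J_\pm u_{i+1}(\cdot;X_0)\}(X_i)}{q_i^\pm(X_i)}\right].$$
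By (S9) and (S11), $\mathcal J_\pm u_{i+1}(x;x_0)\ge\pm\lambda_\pm\nu_\pm(x,I)$ for $x_0\in U_\pm$. The contribution is therefore at least $\pm\varepsilon h^r\lambda_\pm\int\phi$.

After enlarging $K_0$, at least $(1-t_*)K/2$ steps are active. Summing over these steps and both groups gives
$$E_Q\Phi-E^\circ\Phi\ge\tfrac12\varepsilon c_1(\lambda_+-\lambda_-)(1-t_*)K^{1-r}\qquad\text{for }K\ge K_0 .$$
Finally, restriction maps $\mathcal Q_{K_0K}$ into $\mathcal Q_K$. Hence $\Delta_K\ge\Delta_{K_0K}$, which extends the lower bound to every $K\ge1$. ∎

### S1.5 Proofs of Corollary 1 and Proposition 2

*Corollary 1.* In part (a), the restriction of $P_1$ lies in every $\mathcal Q_K$. Letting $K\to\infty$ in (S8) gives $E_1\Phi=E^\circ\Phi$ for all $\Phi\in C_b^\infty$. Lemma 1 handles the other trials.

In part (b), enclose $1(y_1<y_0)$ between two smooth functions with values in $[0,1]$ that agree outside $\{|y_1-y_0|\le\delta\}$ and have $C^{2r}$ norms $O(\delta^{-2r})$. By (D2), $Y^1-Y^0$ has a bounded density under $P^\circ$. Thus (S8) bounds the length by $C(\delta+\delta^{-2r}K^{1-r})$. Take $\delta=K^{-(r-1)/(2r+1)}$. ∎

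*Proposition 2.* Use Step 1 of the lower bound, with $\mathcal D=\partial^2-\rho_2\partial$. Take a nonzero smooth $\phi\ge0$ with compact support in $(t_*,1)\times I$, and put
$$\xi_t(y)=\int_0^t\!\!\int\mathcal D^*\phi(s,x)\,k_{s,t}(x,y)\,dx\,ds .$$
As before, $|\xi_t|\le Cs_t^\pm$. So $q_t^\pm=s_t^\pm\pm\varepsilon\xi_t\ge s_t^\pm/2$ for small $\varepsilon$.

In the weak sense, $\partial_tq^\pm=\mathcal L^*q^\pm\pm\varepsilon\mathcal D^*\phi$. This is the Fokker–Planck equation of the generator
$$\mathcal L\pm\varepsilon(\phi/q^\pm)\mathcal D,$$
whose second-order coefficient is positive for small $\varepsilon$.

We now use the superposition principle (Trevisan, 2016, Theorem 2.5). It applies to any weakly continuous probability solution of a Fokker–Planck equation whose Borel coefficients are integrable against that solution. Such a solution is the family of margins of a continuous solution of the corresponding martingale problem.

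Apply this to $q^\pm$ after normalization, and then restore their masses. Let $Q$ be the sum of the two resulting measures and the restriction of $P^\circ$ to $\{X_0\notin U_+\cup U_-\}$. Then $Q$ has continuous paths and margins $p_1$.

Since $\mathcal DL_2=0$, the process $L_2(t,X_t)$ is a positive local martingale under $Q$. It has constant mean, so it is a martingale, and Lemma 1 applies. Itô's formula for $u(t,X_t;X_0)$ and (S9) give
$$E_Q\Phi-E^\circ\Phi\ge\varepsilon(\lambda_+-\lambda_-)\iint\phi>0 . \qquad ∎$$

### S1.6 Proof of Theorem 3

Here functions are indexed by dose. The target and the observed distributions agree with those of the model $P_g=L_g(0,Y^0)P^\circ$, so we work in that model.

A diffusion with Lipschitz coefficients, generator $\beta\partial+v\partial^2$ and smooth positive densities $p_1$ has a time reversal with the same $v$ and with drift $-\beta+2(vp_1)'/p_1$ (Haussmann and Pardoux, 1986). This drift equals $v'-w$, which proves (4). Reweighting by a function of $Y^0$ does not change (4).

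Let $\mathcal U=\mu\partial+v\partial^2$, and let $\tilde{\mathcal U}$ be the generator of a candidate. Let $\theta$ and $\tilde\theta$ be the probabilities of $\{Y^1-Y^0\le\tau\}$ under $P_1$ and $\tilde P$. All bounds below are uniform in $\tau$ and in the candidate.

**Step 1: an exact expansion.** Define
$$\tilde u(a,y;y_0)=\tilde P(Y^1\le y_0+\tau\mid Y^a=y),\qquad R_j(a,y)=E_1\{\partial_y^j\tilde u(a,y;Y^0)\mid Y^a=y\}.$$
We claim that $R_1$ and $R_2$ extend smoothly to $[0,1]\times\mathbb R$, with derivatives of polynomial growth.

For $a\le2/3$, apply (D2) to $\tilde u$ and then (D1) to the diffusion (3). For $a\ge1/3$, Fubini's theorem gives
$$R_j(a,y)=\partial_z^j\tilde E\{\Psi(a,y;Y^1)\mid Y^a=z\}\big|_{z=y},\qquad\Psi(a,y;y_1)=P_1(Y^0\ge y_1-\tau\mid Y^a=y).$$
Now apply (D2) to $\Psi$ and then (D1) to the candidate. This proves the claim.

Apply Itô's formula to $\tilde u(a,Y^a;Y^0)$ on $[0,1-\epsilon]$, and let $\epsilon\to0$. Since $P_1(Y^1-Y^0=\tau)=0$,
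$$\theta-\tilde\theta=(E_1-\tilde E_1)\tilde u(0,Y^0;Y^0)+\iint\{(\mu-\tilde\mu)R_1+(v-\tilde v)R_2\}\,p_1\,dy\,da. \tag{S13}$$

**Step 2: reduction to single-world quantities.** With $\ell=L_2$, define $\psi_1$ and $\psi_2$ by $\psi_g(a,0)=0$ and
$$\psi_2'=(R_1'-R_2)/\ell',\qquad\psi_1'=R_1-\ell\psi_2' .$$
Direct calculation gives
$$p_1\psi_1'+p_2\psi_2'=p_1R_1,\qquad p_1\psi_1''+p_2\psi_2''=p_1R_2 .$$
The double integral in (S13) is therefore $\sum_g\int_0^1E_g\{(\mathcal U-\tilde{\mathcal U})\psi_g(a,Y^a)\}\,da$.

Since $(\log|\ell'|)'=\rho_2\in C_b^\infty$, each derivative of $\psi_g$ is bounded by $Ce^{C|y|}$. The same holds for $\zeta_g=(\partial_a+\tilde{\mathcal U})\psi_g$. Both models have sub-Gaussian paths, so Dynkin's formula applies to $\psi_g$ under each. Subtracting the two formulas shows that the double integral equals
$$\sum_{g=1}^2\Big[(E_g-\tilde E_g)\{\psi_g(1,Y^1)-\psi_g(0,Y^0)\}-\int_0^1(E_g-\tilde E_g)\zeta_g(a,Y^a)\,da\Big].$$

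**Step 3: the rate.** Integration by parts in $y$ gives
$$(E_g-\tilde E_g)f(Y^a)=-\int f'(y)\,(V_g-\tilde V_g)(a,y)\,dy .$$
For the term in $\zeta_g$, a further integration by parts in $a$ gives
$$\iint\zeta_g'(V_g-\tilde V_g)=\int\zeta_g'(1,y)(H_g-\tilde H_g)(1,y)\,dy-\iint\partial_a\zeta_g'\,(H_g-\tilde H_g).$$
The derivative of $y\mapsto\tilde u(0,y;y)$ grows polynomially by (D2). Every weight that appears is thus at most $Ce^{|y|^{3/2}}$, which proves (5).

The truth is a candidate. By the triangle inequality, the selected candidate satisfies
$$D(\tilde F,F)\le2D(F,\hat F)+n^{-1/2}.$$
Each empirical function in $D$ is unbiased. Its variance at $y$ is at most $n^{-1}\sup_aP_g(|Y^a|\ge|y|)\le Cn^{-1}e^{-cy^2}$. Hence $E\,D(F,\hat F)=O(n^{-1/2})$. ∎

### S1.7 Proof of Theorem 4

By Leibniz's rule, Condition 3 also holds with $L_g$ in place of $p_g$. In particular, the Jacobian of $L(t,\cdot)$ has rank $d$. Near each point, $x$ is therefore a smooth function of $t$ and of $d$ coordinates of $L(t,x)$.

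The process $L(t,X_t)$ is a continuous martingale. On a compact set, these neighborhoods can be given a common radius, and a continuous path makes only finitely many successive exits from them. Stopping at these exits shows that $X$ is a semimartingale.

Let $\Lambda$ be its finite-variation part. Itô's formula gives
$$\partial_tL\,dt+\sum_j\partial_jL\,d\Lambda^j+\tfrac12\sum_{j,l}\partial_{jl}L\,d\langle X^j,X^l\rangle=0 .$$
The vectors $\partial_jL$ and $\partial_{jl}L$ with $j\le l$ are linearly independent. Applying a smooth left inverse gives
$$d\Lambda=b(t,X_t)\,dt,\qquad d\langle X\rangle=\Sigma(t,X_t)\,dt,$$
where $b$ and $\Sigma$ are smooth functions determined by the margins.

The matrix $\Sigma$ is positive semidefinite everywhere, because the densities are positive. Its square root is therefore locally Lipschitz (Stroock and Varadhan, 1979, Theorem 5.2.3). The associated stochastic differential equation has uniqueness in law, which identifies $P_1$. Lemma 1 then identifies every $P_g$. ∎
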